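# The Dual Alternating Direction Algorithm Is Rate-Optimal for Random $\ell_1$-Problems in Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the speed of the dual alternating direction method (DADM) of Yang and Zhang on large random $\ell_1$-problems. For a sensing matrix with random orthonormal rows and noisy data, we prove that the $k$-th iterate lies within root-mean-square distance $\mu/(e^{c\mu k}-1)$ of the solution in the large-dimension limit. Here $\mu$ is the denoising parameter, and $c$ does not depend on it. For basis pursuit the distance is $O(1/k)$ and the optimality residue is $O(k^{-3/2})$, against $k^{-1/2}$ in the worst-case theory. The algorithm is run unmodified, without restarts, averaging or continuation, yet no method based on matrix-vector products is faster by more than a constant factor. The residue bound extends to randomized partial Walsh–Hadamard matrices. We also take up the convergence question that Yang and Zhang left open for their steepest descent variant. For sufficiently undersampled Gaussian matrices, we prove that it recovers all sparse signals, from every starting point, at a linear rate.

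## 1. Introduction

Decoding in compressive sensing (CS) is usually done by first-order methods, whose cost is the number of products with the sensing matrix. Yang and Zhang [24] introduced alternating direction methods (ADMs) for this task and argued that speed should be measured against the accuracy reached. We find the relation between the two for their dual algorithm, and show that it is the best possible.

### 1.1. Signal decoding by the dual ADM

Let $A\in\mathbb R^{m\times n}$ with $m<n$. We consider

$$\min_x\ \|x\|_1+\frac1{2\mu}\|Ax-b\|^2, \tag{1.1}$$

where $\mu=0$ stands for basis pursuit, $\min\{\|x\|_1:Ax=b\}$. When $AA^\top=I$, the DADM of [24], implemented in the package YALL1, is

$$\begin{aligned}
z^{k+1}&=\mathcal P_{[-1,1]^n}(A^\top y^k+x^k/\beta),\\
y^{k+1}&=\tfrac{\beta}{\mu+\beta}\big(Az^{k+1}-(Ax^k-b)/\beta\big),\\
x^{k+1}&=x^k-\gamma\beta(z^{k+1}-A^\top y^{k+1}).
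\end{aligned}\tag{1.2}$$

Throughout, $\beta>0$ and $0<\gamma<(1+\sqrt5)/2$. When $AA^\top\ne I$, the second line is replaced by one steepest descent step with exact line search. For $\mu=0$ this step is

$$y^{k+1}=y^k-\frac{\|g^k\|^2}{\beta\|A^\top g^k\|^2}\,g^k,\qquad g^k=Ax^k-b+\beta A(A^\top y^k-z^{k+1}), \tag{1.3}$$

with $y^{k+1}=y^k$ if $g^k=0$.

In the experiments of [24], (1.2) outperformed accelerated and continuation methods, and did not slow down as $\mu$ decreased. The variant (1.3) worked well on random matrices, and its convergence was left open.

### 1.2. Some existing results

For general convex problems the ADM residue decays like $k^{-1/2}$, and this exponent is sharp [7, 14]. On basis pursuit, convergence is eventually linear, at a rate given by a principal angle [8, 17]. With noisy data the solution has $m$ nonzero entries, and that theory provides no dimension-free rate. For linear programs, restarts are the standard means of acceleration, and primal-dual iterations without them can be quadratically slower [1]. On random linear programs, restarted methods have iteration bounds polynomial in the dimension [23].

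Solutions of random $\ell_1$-problems have been characterized through message passing [2, 12, 16]. Lower bounds for first-order methods are proved in [5, 19]; they concern estimating the signal rather than computing the minimizer.

Inexact ADMs are known to converge with summable errors [10], relative-error corrections [11], fixed linear preconditioners [4], or specially designed adaptive steps [15]. None of these results covers (1.3).

### 1.3. Contributions

Our main result, Theorem 2.1, shows that (1.2) reaches accuracy $\varepsilon$ in

$$O\big(\mu^{-1}\log(1+\mu/\varepsilon)\big)$$

iterations, uniformly down to $\mu=0$, where the bound is $O(1/\varepsilon)$. Theorem 3.1 certifies that this order is optimal. Theorem 4.1 answers the question about (1.3) affirmatively for noiseless sparse recovery with sufficiently undersampled Gaussian matrices.

The main new ingredient is a second Lyapunov function, namely the correlation between the Gaussian parts of the primal and dual errors. It shows that the nonsmoothness of the $\ell_1$-norm damps the slow oscillations of ADM.

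Adding a cross term to an energy is an idea from hypocoercivity [22]. The conditioning technique comes from [3, 20]. Our description of the solution uses the orthogonal message passing iteration of [18, 20] as a proof device, in the manner of [2, 12].

### 1.4. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\langle u,v\rangle=u^\top v/n$, and $|v|=\|v\|/\sqrt n$ for vectors. The projector onto the row space of $A$ is $P$, and $Q=I-P$. The map $\operatorname{Shrink}(t,\theta)=\operatorname{sign}(t)(|t|-\theta)_+$ acts componentwise. The variables $Z,Z'$ are independent standard normals.

The symbol $o(1)$ denotes a term tending to zero in probability as $n\to\infty$, with $\mu$ and the iteration count fixed. For vectors it refers to $|\cdot|$. Positive constants $c,C$ may change between lines and never depend on $n$, $k$ or $\mu$.

### 1.5. Organization

Section 2 establishes the rate of (1.2), Section 3 gives the matching lower bound, and Section 4 treats (1.3). Section 5 concludes. The longer proofs are in the appendices.

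## 2. DADM with orthonormal rows

### 2.1. The model and the main result

Let $m/n\to\delta\in(0,1)$, and let $A$ be uniformly distributed subject to $AA^\top=I$. Let $b=A\xi$, where $\xi$ is independent of $A$ and has i.i.d. entries distributed as $\Xi$, with

$$\mathbb E\,\Xi^2<\infty,\qquad \mathbb P(\Xi\ne0)>\delta. \tag{2.1}$$

This covers a signal $\bar x$ with i.i.d. square-integrable entries, however sparse, measured in white Gaussian noise of any level $\sigma>0$. Indeed, the noise can be written as $\sigma Ag$ with $g$ standard Gaussian, so that $\xi=\bar x+\sigma g$.

Let $x_\mu$ be any solution of (1.1). We normalize the three optimality measures of [24] as

$$\mathrm{Res}_k=|Ax^k+\mu y^k-b|+|A^\top y^k-z^k|+\tfrac1n\big|b^\top y^k-\mu\|y^k\|^2-\|x^k\|_1\big|.$$

Define

$$R_\mu(t)=\frac{\mu}{e^{\mu t}-1},\qquad R_0(t)=\frac1t.$$

**Theorem 2.1.** *Fix $\delta$, the law of $\Xi$, $\beta$, $\gamma$ and $\mu_0>0$. There is $c>0$ such that, for every $\mu\in[0,\mu_0]$ and $k\ge1$, iteration (1.2) started at zero satisfies*

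$$|x^k-x_\mu|\le R_\mu(ck)+o(1),\qquad \mathrm{Res}_k\le k^{-1/2}R_\mu(ck)+o(1).$$

The proof occupies Sections 2.2–2.4. Since $CR_\mu(t)\le R_\mu(t/C)$ for $C\ge1$, constant factors can be absorbed into $c$. Dividing $x,\xi,\mu$ by $\beta$, we may take $\beta=1$.

### 2.2. The first Lyapunov function

Put $w^k=A^\top y^k$ and $u^{k+1}=\operatorname{Shrink}(x^k+w^k,1)$. One step $(x,w)\mapsto(x^+,w^+)$ of (1.2) reads

$$u+z=x+w,\quad z\in\partial\|u\|_1,\quad (1+\mu)w^+=w-P(u-\xi),\quad x^+=x+\gamma(w^+-z).$$

Let $\Delta$ denote the difference between two such steps, and set $e=\Delta w-\Delta z$ and $d=\Delta w-\Delta w^+$. Then

$$\Delta u=\Delta x+e,\qquad (1+\mu)d=P\Delta u+\mu\Delta w,\qquad \Delta x^+=\Delta x+\gamma(e-d). \tag{2.2}$$

The following is a form of the classical ADM energy inequality.

**Lemma 2.2.** *Let*

$$E=\gamma^{-1}|\Delta x|^2+|\Delta w|^2+|P\Delta x+\mu\Delta w|^2,\qquad D=\langle\Delta u,\Delta z\rangle+\mu|\Delta w^+|^2+|e|^2+|d|^2.$$

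*Then every term of $D$ is nonnegative, and $E-E^+\ge cD$.*

*Proof.* Monotonicity gives $\langle\Delta u,\Delta z\rangle\ge0$. Since $P\Delta u=d-\mu\Delta w^+$,

$$\langle\Delta u,e-d\rangle=\langle d,\Delta w^+\rangle-\mu|\Delta w^+|^2-\langle\Delta u,\Delta z\rangle.$$

Hence the first two terms of $E$ change by

$$-2\langle\Delta u,\Delta z\rangle-2\mu|\Delta w^+|^2-|e|^2+(\gamma-1)|e-d|^2.$$

Let $r=P\Delta x+\mu\Delta w$ and $q=d-Pe$. By (2.2), $r^+=(1-\gamma)q$ and $(1+\mu)q=r-\mu Pe$. Therefore $|q|^2\le|r|^2+|Pe|^2$, and

$$E-E^+=2\langle\Delta u,\Delta z\rangle+2\mu|\Delta w^+|^2+(2-\gamma)|Qe|^2+|Pe|^2+|r|^2-\gamma(\gamma-1)|q|^2.$$

The claim follows from $\gamma(\gamma-1)<1$ and $d=q+Pe$. ∎

### 2.3. A Gaussian subspace

We reveal $P$ by queries. Initially $\xi$ and any independent random seed are known, and $V_0=\{0\}$. At step $j$, choose from the known information a vector $f_j\perp V_{j-1}$ with $|f_j|=1$, and observe

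$$Pf_j=\delta_jf_j+\sqrt{\delta_j(1-\delta_j)}\,g_j,\qquad g_j\perp f_j,\quad |g_j|=1.$$

The space $V_j=V_{j-1}\oplus\operatorname{span}(f_j,g_j)$ is invariant under $P$. To *query a vector* means to take $f_j$ along its component orthogonal to $V_{j-1}$, or arbitrarily if that component vanishes.

Conjugating $P$ by an orthogonal map that fixes $V_{j-1}$ pointwise does not change the past observations. So, given the past, $P$ is a uniformly random projector of rank $m-j+1$ on $V_{j-1}^\perp$. Thus $\delta_j=\delta+o(1)$, and $g_j$ is uniform on the sphere orthogonal to $V_{j-1}$ and $f_j$. In particular, $g_j$ can be coupled within $o(1)$ to a standard Gaussian vector independent of the past.

After $r$ queries, let $V=V_r$ and $\mathcal G=\operatorname{span}(g_1,\dots,g_r)$, and let $\Gamma$ be the orthogonal projector onto $\mathcal G$. Two facts hold uniformly over bounded vectors.

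**(G1)** For $v\in V$,
$$|\Gamma v|^2=(1-\delta)|Pv|^2+\delta|Qv|^2+2\langle Pv,\Gamma Qv\rangle+o(1).$$

**(G2)** For $a_1,a_2\in\mathcal G$, the empirical law of the entries of $(\xi,a_1,a_2)$ is within $o(1)$, in Wasserstein-2 distance, of the law of $\Xi$ together with an independent centered Gaussian pair of covariance $(\langle a_i,a_j\rangle)$.

For (G1), note that in the $j$-th plane the range of $P$ is spanned by $\sqrt{\delta_j}f_j+\sqrt{1-\delta_j}\,g_j$. Fact (G2) is the law of large numbers for $(\xi,g_1,\dots,g_r)$. Such statements hold for each fixed $r$. By a diagonal argument they also hold when $r=r_n\to\infty$ slowly enough, which we assume from now on.

For $\phi\in\mathcal G$ and $\theta>0$, define

$$x^\circ=\operatorname{Shrink}(\xi+\phi,\theta),\quad z^\circ=\frac{\xi+\phi-x^\circ}{\theta},\quad h=x^\circ+\mu z^\circ-\xi=\phi-(\theta-\mu)z^\circ. \tag{2.3}$$

Then $z^\circ\in\partial\|x^\circ\|_1$. Inside expectations, the same symbols denote the scalars obtained by replacing $(\xi,\phi)$ with $(\Xi,\omega Z)$. With $p=\mathbb P(x^\circ\ne0)$, we require

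$$(\theta-\mu)(1-p)=\theta(1-\delta),\qquad (\theta-\mu)^2\,\mathbb E(z^\circ)^2=(1-\delta)\omega^2. \tag{2.4}$$

Gaussian integration by parts gives $\mathbb E[\omega Zz^\circ]=(1-p)\omega^2/\theta$. So (2.4) implies

$$\delta-p=\mu(1-p)/\theta,\qquad \mathbb E[hz^\circ]=0,\qquad \mathbb Eh^2=\delta\omega^2. \tag{2.5}$$

**Lemma 2.3.** *System (2.4) is solvable for each $\mu\in[0,\mu_0]$, and its solutions $(\mu,\omega,\theta)$ form a compact subset of $[0,\mu_0]\times(0,\infty)^2$. Fix a solution. Any fixed number of queries, beginning with $\xi$, can be continued so that some $\phi\in\mathcal G$ satisfies $x^\circ,z^\circ,h\in V$ and*

$$|\phi|=\omega+o(1),\qquad Qz^\circ=o(1),\qquad Ph=o(1),\qquad x^\circ-x_\mu=o(1).$$

The proof is given in Appendix A.

### 2.4. The second Lyapunov function

The next lemma measures the effect of the kinks of the $\ell_1$-norm. Informally, a Gaussian perturbation of size $\varepsilon$ carries a fraction $\varepsilon$ of the entries across a kink, which produces a term of order $\varepsilon^3$.

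**Lemma 2.4.** *Fix $M$. Let $u,z\in V$ with $z\in\partial\|u\|_1$, and suppose that $\Delta u=u-x^\circ$ and $\Delta z=z-z^\circ$ satisfy $|\Delta u|,|\Delta z|\le M$. Then*

$$\delta|\Delta u|^2-|\Gamma\Delta u|^2\ge c\big(\mu|\Delta u|^2+|\Delta u|^3\big)-C\big(\langle\Delta u,\Delta z\rangle+|P\Delta u|^2\big)-o(1),$$

$$(1-\delta)|\Delta z|^2-|\Gamma\Delta z|^2\ge c|\Delta z|^3-C\big(\langle\Delta u,\Delta z\rangle+|Q\Delta z|^2+\mu|\Delta z|^2\big)-o(1).$$

The proof is given in Appendix B.

*Proof of Theorem 2.1.* Query $\xi,u^1,\dots,u^{k+1}$, so that all iterates concerned lie in $V$, and apply Lemma 2.3. The pair $(x^\circ,Pz^\circ)$ is a fixed point of the iteration up to $o(1)$, with intermediate vectors $x^\circ+o(1)$ and $z^\circ+o(1)$. Let $\Delta$ denote differences from this point. Then (2.2) and Lemma 2.2 hold up to $o(1)$.

In particular, $E_j\le E_0+o(1)\le C+o(1)$ for $j\le k$. Shrinkage and projection are nonexpansive, so Lemma 2.4 applies with $M$ independent of $k$ and $\mu$. Also,

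$$|P\Delta u|^2+|Q\Delta z|^2+\mu|\Delta w|^2+\mu|\Delta z|^2\le CD+o(1). \tag{2.6}$$

Now define

$$F=2\langle\Delta w,\Gamma Q\Delta x\rangle.$$

Its increment is $-2\langle d,\Gamma Q\Delta x^+\rangle+2\gamma\langle\Delta w,\Gamma Qe\rangle+o(1)$. Up to $o(1)$, we have

$$Q\Delta x^+=Q\Delta u+(\gamma-1)Qe,\qquad Qe=-Q\Delta z,\qquad \Delta w=P\Delta z+Pe.$$

Together with (2.2), this gives

$$F^+-F=-\tfrac2{1+\mu}\langle P\Delta u,\Gamma Q\Delta u\rangle-2\gamma\langle P\Delta z,\Gamma Q\Delta z\rangle+O(D+\mu|\Delta w||\Delta u|)+o(1).$$

By (G1) and (2.6), the first two terms equal

$$\tfrac1{1+\mu}\big(\delta|\Delta u|^2-|\Gamma\Delta u|^2\big)+\gamma\big((1-\delta)|\Delta z|^2-|\Gamma\Delta z|^2\big)+O(D)+o(1).$$

Apply Lemma 2.4, and absorb $\mu|\Delta w||\Delta u|$ by Young's inequality and (2.6). We obtain

$$F^+-F\ge c\big(\mu|\Delta u|^2+|\Delta u|^3+|\Delta z|^3\big)-CD-o(1).$$

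Let $L=KE-F$ with $K$ a large constant. Since $|F|\le CE$, the quantity $L$ is comparable to $E$. Moreover, $E\le C(|\Delta u|^2+|\Delta z|^2+|e|^2)+o(1)$. Lemma 2.2, (2.6) and boundedness therefore yield

$$L^+\le L-c(\mu L+L^{3/2})+o(1). \tag{2.7}$$

Decrease $c$ so that the right side is increasing in $L$ on the bounded range in question. Then $L_j\le l_j+o(1)$, where $l_0=C$ and $l_{j+1}=l_j(1-c\mu-c\sqrt{l_j})$. This recursion gives

$$l_{j+1}^{-1/2}\ge(1+c\mu/2)\,l_j^{-1/2}+c/2,$$

so $\sqrt{l_k}\le R_\mu(ck/4)$. Since $x^\circ-x_\mu=o(1)$, the distance bound follows.

For the residue, let $\sigma_j$ be the length of step $j$ in the norm $\sqrt E$. Lemma 2.2, applied to consecutive iterates, shows that $\sigma_j$ is nonincreasing. Also $\sigma_j^2\le CD_j+o(1)$. Summing over $\lfloor k/2\rfloor\le j<k$ gives

$$k\sigma_{k-1}^2\le CE_{\lfloor k/2\rfloor}+o(1).$$

The first two terms of $\mathrm{Res}_k$ are $O(\sigma_{k-1})$ by the update formulas. So is the third, because $(x^k,w^k)$ is within $O(\sigma_k)$ of $(u^{k+1},z^{k+1})$ and $(u^{k+1})^\top z^{k+1}=\|u^{k+1}\|_1$. ∎

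### 2.5. Partial Walsh–Hadamard matrices

We use the universality theorem for first-order methods of Dudeja, Sen and Lu [9], in the following special case. Let $P=SP_0S$, where $S$ is a diagonal matrix of independent uniform signs and $P_0$ is a deterministic projector of rank $m$ with

$$\max_{i,j}|(P_0-\tfrac mnI)_{ij}|=O(n^{-1/2+\epsilon})\quad\text{for every }\epsilon>0. \tag{2.8}$$

Let $\xi$ be independent of $S$, with i.i.d. sub-Gaussian entries. Consider a fixed number of vectors generated from $\xi$ by products with $P$ and componentwise Lipschitz maps. Their joint empirical law converges in Wasserstein-2 distance, in probability, to a limit that depends on $P_0$ only through $\delta$.

**Corollary 2.5.** *Let $A$ consist of $m$ uniformly chosen rows of the orthonormal Walsh–Hadamard matrix, with independent random column signs. If $\Xi$ is sub-Gaussian and satisfies (2.1), then the residue bound of Theorem 2.1 holds.*

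*Proof.* Both this ensemble and the uniform one are invariant under column signs. Both satisfy (2.8) almost surely, by Hoeffding's inequality for sampling without replacement and by concentration on the sphere, respectively. Condition on $P_0$ and apply the cited theorem. Then $\mathrm{Res}_k$ has the same limit for the two ensembles. ∎

Thus, for fixed $\varepsilon$ and large $n$, residue $\varepsilon$ costs $O(\varepsilon^{-2/3}n\log n)$ operations, uniformly in $\mu\in[0,\mu_0]$.

## 3. Speed relative to accuracy

We now allow any measurable, possibly randomized, algorithm that receives $b$ and makes $N$ adaptive products with $A$ or $A^\top$. Its other computations are unrestricted.

**Theorem 3.1.** *In the model of Section 2.1 there is $C$ such that, for every $\mu\in[0,\mu_0]$ and $N\ge1$, the output $\hat x$ of any such algorithm satisfies*

$$|\hat x-x_\mu|\ge R_\mu(CN)-o(1).$$

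The proof is given in Appendix C.

**Remark 1.** For small $\varepsilon$, the optimal number of products is therefore of order $\mu^{-1}\log(1+\mu/\varepsilon)$, and (1.2) attains it with a single $\beta$ for all $\mu\le\mu_0$. For $\mu\le\varepsilon$ this order is $1/\varepsilon$, regardless of $\mu$. This agrees with the insensitivity to $\mu$ observed in [24].

## 4. DADM with non-orthonormal rows

The step length in (1.3) changes with $k$, so Lemma 2.2 no longer applies. Our argument rests on a dichotomy. If the current error is compressible, the step length is nearly constant. Otherwise the $\ell_1$-term dissipates more energy than the varying step can supply.

**Theorem 4.1.** *For each $\gamma\in(0,(1+\sqrt5)/2)$ there are $\delta_0,c,C>0$ with the following property. Let $A$ have i.i.d. centered Gaussian entries, with*

$$m\le\delta_0n,\qquad 1\le s\le cm/\log(en/m).$$

*With probability at least $1-Ce^{-cm}$, the following holds simultaneously for all $s$-sparse $\bar x$, all $\beta>0$ and all starting points. For $b=A\bar x$ and $\mu=0$, DADM with the step (1.3) converges R-linearly to $(\bar x,\tilde y)$, where $\tilde y$ is a dual solution.*

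The proof is given in Appendix D. This result is not asymptotic. Its linear rate may depend on the instance.

## 5. Concluding remarks

On random problems with orthonormal rows, the plain dual ADM is optimal up to a constant factor, uniformly in the denoising parameter. Restarts, momentum and continuation can improve only that factor.

Several limits of the results should be stated. All data are real. Theorems 2.1 and 3.1 let $n\to\infty$ for a fixed iteration count, so they do not describe the final linear phase on a fixed instance. For Walsh–Hadamard matrices we bound the residue, but not the distance to the exact minimizer. Theorem 4.1 does not cover noisy data or all ratios $m/n$.

## Appendix A. Proof of Lemma 2.3

**The scalar system.** The first equation of (2.4) reads $\mu=\theta(\delta-p)/(1-p)$. For fixed $\omega$, its right side is negative until $p=\delta$ and then increases to infinity with $\theta$. So it has a unique solution $\theta>0$, continuous in $(\mu,\omega)$. This solution satisfies $p\le\delta$ and $\theta-\mu\ge(1-\delta)\theta$.

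As $\omega\to0$, the inequality $p\le\delta<\mathbb P(\Xi\ne0)$ keeps $\theta$ away from zero. The left side of the second equation then stays bounded below and exceeds the right side.

As $\omega\to\infty$, we have $\theta/\omega\to\alpha$, where $\mathbb P(|Z|>\alpha)=\delta$. The left side divided by $\omega^2$ tends to

$$\mathbb E\min(|Z|,\alpha)^2<\mathbb E\big[|Z|\min(|Z|,\alpha)\big]=1-\delta.$$

Both statements are uniform in $\mu\le\mu_0$. This gives existence and compactness.

**Construction of $\phi$.** Define

$$\psi(\xi,t)=\operatorname{Shrink}(\xi+t,\theta)-\xi-pt,\qquad \Lambda=\frac{1-\delta}{\delta(1-p)^2}.$$

At $(\Xi,\omega Z)$ we have $\mathbb E\,\partial_t\psi=0$ and $\theta z^\circ=(1-p)\omega Z-\psi$. Hence (2.4) gives $\Lambda\,\mathbb E\psi^2=\omega^2$.

For $0\le s\le2\omega^2$, let $\zeta,\zeta'$ be centered jointly Gaussian variables, independent of $\Xi$, with variance $\omega^2$ and covariance $\omega^2-s$. Put

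$$\Psi(s)=\tfrac\Lambda2\,\mathbb E\big(\psi(\Xi,\zeta)-\psi(\Xi,\zeta')\big)^2.$$

Differentiation with respect to the covariance gives

$$\begin{aligned}
\Psi'(s)&=\Lambda\big[\mathbb P(|\Xi+\zeta|>\theta,\ |\Xi+\zeta'|>\theta)-p^2\big]\\
&=1-\frac{\mu}{\delta\theta}-\Lambda\,\mathbb P\big(|\Xi+\zeta|>\theta\ge|\Xi+\zeta'|\big).
\end{aligned}\tag{A.1}$$

Thus $0\le\Psi(s)<s$ for $s>0$. By Dini's theorem, the iterates of $\Psi$ tend to zero uniformly.

Let $J$ be the linear map with $Jf_j=g_j$ and $Jg_j=0$. Start from $\phi^0=\omega g_1$. Given $\phi^t$, query $\psi^t=\psi(\xi,\phi^t)$ and set $\phi^{t+1}=-\sqrt\Lambda\,J\psi^t$. If $|\phi^t|=\omega+o(1)$, then (G2) and integration by parts give $\Gamma\psi^t=o(1)$. By induction,

$$|\phi^t|=\omega+o(1),\qquad \tfrac12|\phi^{t+2}-\phi^{t+1}|^2=\Psi\big(\tfrac12|\phi^{t+1}-\phi^t|^2\big)+o(1).$$

Take $\phi=\phi^t$ with $t\to\infty$ slowly, and write $\psi=\psi(\xi,\phi)$. Then $\phi=-\sqrt\Lambda J\psi+o(1)$, and the vectors (2.3) lie in $V$. The form of $P$ on each plane gives

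$$\theta z^\circ=(1-p)\phi-\psi=-\delta^{-1}P\psi+o(1),\qquad P\phi=(\theta-\mu)z^\circ+o(1).$$

Hence $Qz^\circ=o(1)$ and $Ph=o(1)$.

**Closeness to the minimizers.** Let $H(t)=\min_x\{|x|+(t-x)^2/2\mu\}$, with $H=|\cdot|$ when $\mu=0$. Set $\mathcal H(v)=n^{-1}\sum_iH(\xi_i+v_i)$, a convex function that is 1-Lipschitz for $|\cdot|$. Since $\|A(x-\xi)\|$ is the distance from $x-\xi$ to $\ker A$, every solution has the form $x_\mu=\operatorname{Shrink}(\xi+v,\mu)$, where $v$ minimizes $\mathcal H$ on $\ker A$. Also $x^\circ=\operatorname{Shrink}(\xi+h,\mu)$. It suffices to prove $v-h=o(1)$.

Let $\varrho=\sqrt\delta\,\omega$ and $\bar H(t)=\mathbb EH(\Xi+th)$. We have $z^\circ\in\partial H(\Xi+h)$ and $\mathbb E[hz^\circ]=0$, so $\bar H(t)\ge\bar H(1)$. The inequality is strict for $t\ne1$:

- If $\mu>0$, then on $\{|z^\circ|<1\}$ the function $H$ is strictly convex near $\Xi+h$, and $h\ne0$ almost surely.
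- If $\mu=0$, then $\Xi+th=tx^\circ+(1-t)\Xi$ has the sign opposite to $x^\circ$ with positive probability.

For $0<\epsilon<\varrho/2$ and small $\epsilon'>0$, let

$$\mathcal K=\{v:\ \mathcal H(v)\le\bar H(1)+\epsilon',\ \ \epsilon\le\big||v|-\varrho\big|\le\varrho/2\}.$$

Let $g$ be an independent standard Gaussian vector, and let $h_g$ be given by (2.3) with $\omega g$ in place of $\phi$. Convexity and (2.5) give, for bounded $v$,

$$(\theta-\mu)\big(\mathcal H(v)-\bar H(1)\big)\ge\omega\langle g,v\rangle-\langle h_g,v\rangle-o(1).$$

Suppose $v\in\mathcal K$ has $\langle g,v\rangle\ge(\sqrt\delta-\epsilon')|v|$. Then $\langle h_g,v\rangle\ge\varrho|v|-C\epsilon'-o(1)$. Since $|h_g|=\varrho+o(1)$, we get $|v-th_g|^2\le C\epsilon'+o(1)$ for $t=|v|/\varrho$. Hence

$$\bar H(t)\le\bar H(1)+C\sqrt{\epsilon'}+o(1).$$

For small $\epsilon'$ this contradicts $|t-1|\ge\epsilon/\varrho$. So $\sup_{\mathcal K}\langle g,v\rangle/|v|\le\sqrt\delta-\epsilon'$ with probability tending to one. By Gaussian concentration, the mean of this supremum given $\xi$ is at most $\sqrt\delta-\epsilon'/2$ with probability tending to one.

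Gordon's escape theorem [13] states that a uniformly random subspace of codimension $m$ misses a closed subset of the unit sphere with probability tending to one, provided the Gaussian width of the subset is at most $(\sqrt\delta-\epsilon'/2)\sqrt n$. Hence $\ker A$ misses $\mathcal K$ with probability tending to one.

With probability tending to one, the convex set $\{v\in\ker A:\mathcal H(v)\le\bar H(1)+\epsilon'\}$ contains $Qh$ and all minimizers. Since $|Qh|=\varrho+o(1)$ and the set misses $\mathcal K$, it lies in the shell $\big||v|-\varrho\big|<\epsilon$. By the parallelogram law its diameter is at most $4\sqrt{\varrho\epsilon}$. As $\epsilon$ is arbitrary, the proof is complete. ∎

## Appendix B. Proof of Lemma 2.4

All constants are uniform in $\mu$, by the compactness in Lemma 2.3. Write $\langle\Delta u,\Delta z\rangle=B_1+B_2$, where

$$B_1=\|u\|_1/n-\langle z^\circ,u\rangle\ge0,\qquad B_2=\langle x^\circ,z^\circ-z\rangle\ge0.$$

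**The first inequality.** Decompose $a=\Gamma\Delta u/\delta=t\phi+a'$ with $a'\perp\phi$, and let $s=|a'|$. Then $|t|,s\le M'$ for a constant $M'$. Put $\zeta=th+a'$. By (2.3) and Lemma 2.3,

$$\langle\zeta,\Delta u\rangle=\delta|a|^2-t(\theta-\mu)\langle z^\circ,P\Delta u\rangle+o(1). \tag{B.1}$$

For a constant $\lambda\ge M'$, define the scalar function

$$\Phi=\sup_{v\in\mathbb R}\big\{2\zeta(v-x^\circ)-(v-x^\circ)^2-2\lambda(|v|-z^\circ v)\big\}.$$

It equals $\operatorname{Shrink}(x^\circ+\lambda z^\circ+\zeta,\lambda)^2-(x^\circ)^2-2\zeta x^\circ$, so (G2) applies to its empirical mean. Therefore

$$2\langle\zeta,\Delta u\rangle-|\Delta u|^2-2\lambda B_1\le\mathbb E\Phi+o(1), \tag{B.2}$$

where $\zeta=th+sZ'$ inside the expectation.

On $\{x^\circ=0\}$ we have $\Phi\le\big(|\zeta|-\lambda(1-|z^\circ|)\big)_+^2$ and $|\zeta|\le|t|(\mu+|\Xi|)+s|Z'|$. Given $\Xi$, the density of $z^\circ$ on $(-1,1)$ is at most $Ce^{-c\Xi^2}$. Integrating in $z^\circ$, this event contributes at most $C(|t|+s)^3/\lambda$.

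On $\{x^\circ\ne0\}$ we have $\Phi\le\zeta^2$. If $x^\circ>0$ and $x^\circ+\zeta\le-s$, then moreover

$$\Phi=\zeta^2-\min_v\big\{(v-x^\circ-\zeta)^2+4\lambda(-v)_+\big\}\le\zeta^2-s^2.$$

When $|t|\le s$, this happens on the event $\{|\Xi|\le K,\ 0<x^\circ\le s,\ Z'\le-K'\}$ for suitable constants $K,K'$. That event has probability at least $cs$.

Finally, by (2.5),

$$\mathbb E[\zeta^2;x^\circ\ne0]=ps^2+t^2\big(\delta\omega^2-\mathbb E[h^2;x^\circ=0]\big),$$

and $\mathbb E[h^2;x^\circ=0]=\mathbb E[(\mu z^\circ-\Xi)^2;x^\circ=0]\ge c$.

Insert these estimates and (B.1) in (B.2), and use $|a|^2=t^2\omega^2+s^2+o(1)$ and Young's inequality. The result is

$$|\Delta u|^2-\delta|a|^2+2\lambda B_1+C|P\Delta u|^2\ge(\delta-p)s^2+ct^2+cs^3\mathbf 1_{|t|\le s}-\frac C\lambda(|t|+s)^3-o(1),$$

with $c,C$ independent of $\lambda$. On the bounded range of $(t,s)$, we have $t^2+s^3\mathbf 1_{|t|\le s}\ge c(|t|+s)^3$. Also $\delta-p\ge c\mu$. For large $\lambda$, the right side is thus at least $c(\mu|a|^2+|a|^3)-o(1)$.

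Fact (G1), applied to $Q\Delta u$, gives $|\Delta u|\le C(|a|+|P\Delta u|)+o(1)$. Multiplying by $\delta$ proves the first inequality.

**The second inequality.** Now decompose $a=\Gamma\Delta z/(1-\delta)=t\phi+a'$ in the same way, and put $\zeta=t(\theta-\mu)z^\circ+a'$. Then

$$\langle\zeta,\Delta z\rangle=(1-\delta)|a|^2-t\langle h,Q\Delta z\rangle+o(1).$$

By (G2), $2\langle\zeta,\Delta z\rangle-|\Delta z|^2-2\lambda B_2\le\mathbb E\Phi+o(1)$, where now

$$\Phi=\sup_{|v|\le1}\big\{2\zeta(v-z^\circ)-(v-z^\circ)^2-2\lambda x^\circ(z^\circ-v)\big\}.$$

On $\{x^\circ\ne0\}$ we have $\Phi\le(|\zeta|-\lambda|x^\circ|)_+^2$ and $|\zeta|\le\theta|t|+s|Z'|$. Since $x^\circ$ has a bounded density there, this event contributes at most $C(|t|+s)^3/\lambda$.

On $\{x^\circ=0\}$ we have $\Phi=\zeta^2-(|z^\circ+\zeta|-1)_+^2$. When $|t|\le s$ and $K$ is a large constant, the subtracted term is at least $s^2$ on $\{1-s/K\le z^\circ<1,\ Z'\ge K\}$. That event has probability at least $cs$. By (2.4),

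$$\mathbb E[\zeta^2;x^\circ=0]=(1-p)s^2+t^2\big((1-\delta)\omega^2-p(\theta-\mu)^2\big).$$

As before, we obtain

$$|\Delta z|^2-(1-\delta)|a|^2+2\lambda B_2+C|Q\Delta z|^2\ge-(\delta-p)s^2+ct^2+cs^3\mathbf 1_{|t|\le s}-\frac C\lambda(|t|+s)^3-o(1).$$

Choose $\lambda$ large. Since $(\delta-p)s^2\le C\mu|\Delta z|^2$, and $|\Delta z|\le C(|a|+|Q\Delta z|)+o(1)$ by (G1), the second inequality follows. ∎

## Appendix C. Proof of Theorem 3.1

Given $P$, the matrix $A$ is a uniformly random isometry from the range of $P$ onto $\mathbb R^m$, and it can be sampled as needed. To answer $Ax$, query $x$ and send the new component of $Px$ to a random new direction. To answer $A^\top y$, obtain a random new direction in the range of $P$ by querying an independent Gaussian vector. So the algorithm can be simulated by $N+1$ queries, the first being $\xi$. Continue these queries as in Lemma 2.3.

Let $s_j$ be the squared norm of the component of $\phi$ orthogonal to $g_1,\dots,g_j$. Let $\chi$ be a Lipschitz function, and let $W$ be a subspace of bounded dimension that is known after $j$ queries. We claim that

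$$\min_{v\in W}|\chi(\xi,\phi)-v|^2\ge\mathbb E\operatorname{Var}\Big(\chi\big(\Xi,\sqrt{(\omega^2-s_j)_+}\,Z+\sqrt{s_j}\,Z'\big)\,\Big|\,\Xi,Z\Big)-o(1). \tag{C.1}$$

To prove this, first fix $r$, the coefficients of $\phi$ in the basis $(g_i)$, and the coordinates of $v$ in a known orthonormal basis of $W$. Replace each $g_i$ by its Gaussian version. Given the first $j$ queries, $|\chi(\xi,\phi)-v|$ is an $O(n^{-1/2})$-Lipschitz function of the later Gaussian vectors. Its square therefore concentrates around its conditional mean. That mean is at least the average conditional variance of the entries, which converges by (G2).

Only bounded coefficients matter, so a finite net makes the estimate uniform in them. Letting $r$ grow slowly proves (C.1).

Take $\chi=\psi$ and $W=\operatorname{span}(f_1,\dots,f_{j+1})$, which is known after $j$ queries. Since $\phi=-\sqrt\Lambda J\psi+o(1)$ and $\Gamma\psi=o(1)$, we get

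$$s_0=\omega^2+o(1),\qquad s_{j+1}\ge\Psi(s_j)-o(1).$$

Next take $\chi(\xi,t)=\operatorname{Shrink}(\xi+t,\theta)$ and $W=\operatorname{span}(\hat x)$. Bounding the variance below by the squared covariance with $Z'$, and using Jensen's inequality, gives

$$|x^\circ-\hat x|^2\ge p^2s_{N+1}-o(1).$$

On $[0,\omega^2]$ the function $\Psi$ is nondecreasing, by the first line of (A.1) and Jensen's inequality. The probability in the second line is at most $C\sqrt s$, because $\zeta-\zeta'$ has variance $2s$ and is independent of $\zeta+\zeta'$, whose density is bounded. Also $\Psi'(0)=\Lambda p(1-p)\ge c$. Consequently

$$\Psi(s)\ge s\max\{c,\ 1-C(\mu+\sqrt s)\}.$$

Let $a_0=\omega$ and $a_{j+1}^2=\Psi(a_j^2)$. Then $s_j\ge a_j^2-o(1)$ and

$$a_{j+1}^{-1}\le(1+C\mu)\,a_j^{-1}+C.$$

Solving this recursion gives $p\,a_{N+1}\ge R_\mu(CN)$ for a larger $C$. Since $x^\circ-x_\mu=o(1)$, the theorem follows. ∎

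## Appendix D. Proof of Theorem 4.1

Here $\delta=m/n$, and constants depend only on $\gamma$ unless indicated. By scaling, take $\beta=1$ and entries of variance $1/n$. We first choose a small $\eta>0$, and then a small $\delta_0\le\eta^2$.

**Properties of $A$.** Let $K=\lfloor c_\eta m/\log(e/\delta)\rfloor$, and call $v$ *compressible* if $\|v\|_1\le\sqrt K\|v\|$. We claim that, with probability at least $1-Ce^{-cm}$, we have $\|AA^\top-I\|\le C\sqrt\delta$, and all compressible $v$ satisfy

$$\|Pv\|^2\ge\tfrac\delta2\|v\|^2,\qquad \big|\|A^\top Av\|^2-\|Av\|^2\big|\le C\eta\,\delta^{3/2}\|v\|^2. \tag{D.1}$$

The singular values of $A$ lie in $[1-2\sqrt\delta,1+2\sqrt\delta]$ with probability at least $1-2e^{-m/2}$ [6]. Write $A=G^{1/2}U$, where $G=AA^\top$ and $U$ is an independent uniform matrix with orthonormal rows. For a fixed unit vector $v$, the vector $Uv$ is distributed as the first $m$ entries of a normalized Gaussian vector. So for symmetric $B$ with $\|B\|\le1$, Bernstein's inequality gives

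$$\mathbb P\big(|v^\top U^\top BUv-\operatorname{tr}B/n|>\eta\delta\big)\le Ce^{-c\eta^2m}.$$

For small $c_\eta$, a union bound over nets of total size $\binom n{2K}9^{2K}$ extends this estimate, with error $2\eta\delta$, to all $2K$-sparse unit vectors. A compressible unit vector splits into $K$-sparse blocks of decreasing entries, whose norms sum to at most 2. Its error is therefore at most $8\eta\delta$.

Apply this with $B=I$ and with $B=(G^2-G)/(C\sqrt\delta)$. Concentration of $\|A\|_F^2$ gives

$$|\operatorname{tr}(G^2-G)|\le\operatorname{tr}(G-I)^2+|\operatorname{tr}(G-I)|\le Cm(\delta+\eta\sqrt\delta).$$

This proves (D.1).

Choose the constant in the theorem so that $K\ge9s$, and let $T$ be the support of $\bar x$. Every incompressible $v$ satisfies

$$\|v_{T^c}\|_1\ge\tfrac23\sqrt K\|v\|\ge2\|v_T\|_1. \tag{D.2}$$

By (D.1), this includes all nonzero $v\in\ker A$. Hence $\bar x$ is the unique solution. Extend the functional $v_{T^c}\mapsto-\operatorname{sign}(\bar x_T)^\top v_T$, defined for $v\in\ker A$, by the Hahn–Banach theorem. This gives a dual solution $y^*$ with $\|(A^\top y^*)_{T^c}\|_\infty\le1/2$.

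**The energy.** Let $y^\circ$ be any dual solution with

$$\|(A^\top y^\circ)_{T^c}\|_\infty\le1-\lambda/2,\qquad 0<\lambda\le1. \tag{D.3}$$

Let $\Delta$ denote differences from $(\bar x,y^\circ)$, and put

$$E=\gamma^{-1}\|\Delta x\|^2+\|\Delta y\|^2+\|P\Delta x\|^2.$$

With $u,z,w,e,d$ as in Section 2.2, write $v=u-\bar x$. Then $g^k=Av$ and

$$d=\alpha A^\top Av,\qquad \alpha=\|Av\|^2/\|A^\top Av\|^2,$$

where $\alpha=1$ if $Av=0$. We have

$$v^\top d=\|d\|^2,\qquad |\alpha-1|\le C\sqrt\delta,\qquad \|d-Pv\|\le C\sqrt\delta\,\|d\|.$$

Let $\mathcal D=v^\top\Delta z\ge0$ and $\rho^2=\|e\|^2+\|d\|^2$. Note that $\rho$ does not depend on $y^\circ$. Expanding squares, the first two terms of $E$ change by

$$-2\mathcal D-\|e\|^2+(\gamma-1)\|e-d\|^2+(\alpha-1)\big(\|d\|^2-2v^\top\Delta w\big).$$

With $q=d-Pe$, we have $P\Delta x=q+O(\sqrt\delta\rho)$ and $P\Delta x^+=(1-\gamma)q+O(\sqrt\delta\rho)$. As in Lemma 2.2, for small $\delta_0$,

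$$E^+-E\le-2\mathcal D-2c_1\rho^2+\Theta,\qquad \Theta=2|\alpha-1|\,|v^\top\Delta w|, \tag{D.4}$$

where $c_1>0$ depends only on $\gamma$. We bound $\Theta$ using $v^\top\Delta w=\mathcal D+v^\top e$.

*Compressible $v$.* By (D.1), $|\alpha-1|\le C\eta\sqrt\delta$ and $\|v\|\le C\|d\|/\sqrt\delta$. For small $\eta$,

$$\Theta\le C\sqrt\delta\,\mathcal D+C\eta\|e\|\|d\|\le\mathcal D+c_1\rho^2.$$

*Incompressible $v$.* We have $\Theta\le C\sqrt\delta(\mathcal D+\|e\|\|v\|)$. Since $\Delta w=e+\Delta z$ lies in the row space and $\|\Delta z\|\le2\sqrt n$, we also have $\Theta\le C\sqrt\delta(\|e\|+\sqrt n)\|d\|$. By Young's inequality,

$$\Theta\le\mathcal D+c_1\rho^2+C\delta\min(\|v\|^2,n).$$

On the other hand, (D.2) and (D.3) give $\mathcal D\ge\frac\lambda3\sqrt K\|v\|$. Suppose that

$$\lambda=1\quad\text{or}\quad E\le(26+1/\gamma)\lambda^2n. \tag{D.5}$$

Shrinkage is nonexpansive, so $\|v\|\le C\sqrt E$. In either case of (D.5), it follows that $\min(\|v\|^2,n)\le C\lambda\sqrt n\|v\|$. Moreover,

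$$\delta\sqrt{n/K}\le\sqrt{2\delta\log(e/\delta)/c_\eta},$$

which tends to zero with $\delta$. For small $\delta_0$ we conclude that $\Theta\le2\mathcal D+c_1\rho^2$.

Thus (D.5) implies, for every $v$,

$$E^+\le E-c_1\rho^2. \tag{D.6}$$

In particular, once (D.5) holds, it holds at all later steps.

**Linear convergence.** Taking $y^\circ=y^*$ and $\lambda=1$ in (D.6) shows that $\rho_k\to0$ from every starting point.

The optimality map $(x,y)\mapsto(\partial\|x\|_1-A^\top y,\ Ax-b)$ is polyhedral, so its inverse is locally upper Lipschitz [21]. At $(u^{k+1},y^k)$ it takes a value of norm $O(\rho_k)$. So there is a constant $C_A$, depending on the instance, such that for all large $k$ the pair $(x^k,y^k)$ is within $C_A\rho_k$ of some solution $(\bar x,\hat y)$.

If $\rho_k=0$, the iteration has stopped at a solution. Otherwise set

$$\lambda=C_A\rho_k/\sqrt n,\qquad y^\circ=(1-\lambda)\hat y+\lambda y^*.$$

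For large $k$ we have $\lambda\le1$, and (D.3) holds. Since $\|\hat y-y^*\|\le4\sqrt n$, we have $\|y^k-y^\circ\|\le5\lambda\sqrt n$. So (D.5) holds at step $k$. Summing (D.6) from that step on gives

$$\sum_{j\ge k}\rho_j^2\le C\,C_A^2\,\rho_k^2\qquad\text{for all large }k.$$

These tail sums therefore decrease geometrically. The steps of $(x^k,y^k)$ are $O(\rho_k)$, so the sequence converges R-linearly, and its limit is a primal-dual solution. ∎
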